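# Sharp Moment-Based Probabilistic Reachability for Linear Systems under Multiplicative Uncertainty and Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the state of an $n$-dimensional linear system with multiplicative uncertainty can stray from its covariance ellipsoid. The system starts at the origin and has i.i.d. coefficients with zero-mean additive noise. The coefficients satisfy a one-step regularity condition, which holds for bounded uncertainty with independent Gaussian noise and for all log-concave laws. If the joint spectral radius is at most one, the covariance ellipsoid enlarged by $C\log^n(e/\delta)$ contains the state with probability at least $1-\delta$. If only the $r$-th moment radius is at most one, for some $r\ge2$, the factor becomes
$$C\log^{n-1}(e/\delta)\,\min\{\log(e/\delta),r\}\,\delta^{-1/r}.$$
The constant $C$ depends only on $n$ and the regularity constant, so the bound is uniform in the horizon and the stability margin. For $r\ge4$ and small $\delta$, these orders are exact. We deduce that, for small $\delta\ge e^{-r}$, propagating moments of order $\frac12\log(1/\delta)$ gives an ellipsoidal probabilistic reachable set that lies within a constant multiple of every symmetric convex one. For $n\ge2$, Chernoff margins can be conservative by an unbounded factor.

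## I. Introduction

Stochastic model predictive control enforces chance constraints by tightening them with probabilistic reachable sets (PRS) [2]. For additive sub-Gaussian noise, Ao *et al.* [3] showed that a covariance-type recursion gives a PRS with radius of order $\sqrt{\log(1/\delta)}$, where $\delta$ is the violation probability. Chebyshev's inequality gives only $\delta^{-1/2}$.

Under multiplicative uncertainty the covariance still obeys an exact recursion [4], but it is less clear what it says about rare events. Moussa, Ito and Ishii [1] propagate bounds on the moment-generating function (MGF). Their sub-Gaussian scheme uses a worst-case envelope. Their sub-exponential scheme propagates the variance proxy in expectation, but keeps a worst-case matrix for the MGF domain. Adu, Xiao and Chen [5] construct tubes of radius $\log^{T/2}(1/\delta)$ over a horizon $T$ and show that this order is unavoidable without stability. Bounds for matrix products [6] and stochastic approximation [7] depend on contraction rates or one-step norm bounds. This raises two questions. Can worst-case quantities be removed from the bound altogether? Can a propagation rule come provably close to the smallest PRS?

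The probability literature mostly treats one system at a time. It gives power-law tails when products can expand [8], [9], and light tails for non-expanding scalar recursions [10], [11]. Damek *et al.* [12] prove two-sided moment bounds for scalar multipliers, with constants that depend on the law and on the moment order. To our knowledge, no earlier result compares the quantiles of the state with its own covariance at the sharp rate, uniformly over stable systems.

We answer both questions for i.i.d., $K$-regular coefficients (Definition 1), zero-mean additive noise and a zero initial state.

- Theorem 2 bounds the quantiles of each projection $h^\top x_k$ by its own $L^p$ norm, for any $p\ge2$. With $p=2$ it gives the covariance ellipsoids of the abstract, and Proposition 3 gives the matching lower bound.
- If the joint spectral radius is at most one, $h^\top x_k$ satisfies the same form of moment comparison as a polynomial of degree $n$ in a log-concave vector [13] (Corollary 1). As a polynomial in the noise, its actual degree can be $k$.
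- Theorem 3 shows that one moment recursion gives margins and ellipsoids that are optimal up to a factor depending only on $n$ and $K$. It requires an $r$-th moment radius at most one and $e^{-r}\le\delta\le\delta_0(n,K)$.

Theorem 1 covers time-varying laws and arbitrary initial states, given common Lyapunov certificates. Our constants grow faster than exponentially in $n$. In Theorem 3 they affect only the optimality guarantee, and the sets themselves contain no such constant.

The proof combines two earlier ideas. One is the restart at exit times of Hoffmann-Jørgensen [14]. The other is the capping of scale ratios with which Colbrook and Stepaniants [15] proved the deterministic product bound conjectured by Epperlein and Wirth [16]. We apply a stochastic form of the capping to products taken between exit times. This replaces the horizon by $\log(1/\delta)$.

Section II sets up the problem. Sections III and IV prove the propagation results, and Section V turns them into reachable sets and lower bounds. An example and concluding remarks follow.

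*Notation:* $|\cdot|$ is a Euclidean norm, $\|X\|$ is the induced operator norm, and $\|Z\|_p$ is the $L^p$ norm of a scalar random variable. We write $d=n+1$ and $L=\log(1/\delta)$ for $\delta\in(0,1)$. The symbol $c_n$ denotes a positive constant that depends only on $n$ and may change between occurrences.

## II. Preliminaries and Problem Formulation

The system under study is
$$x_{k+1}=A_kx_k+w_k,\qquad x_k\in\mathbb R^n. \tag{1}$$

We repeatedly use two classical facts. By John's theorem, every norm $N$ on a $d$-dimensional space satisfies $|y|\le N(y)\le\sqrt d\,|y|$ for some Euclidean norm. By the maximal inequality, a nonnegative supermartingale $M$ ever exceeds $a$ with probability at most $\mathbb EM_0/a$.

### A. Regular random vectors

**Definition 1.** *A square-integrable random vector $\zeta$ is $K$-regular, with $K\ge1$, if for every real affine function $\ell$, every $u\ge\|\ell(\zeta)\|_2$ and every $t\ge1$,*
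$$\mathbb P\{|\ell(\zeta)|>Ktu\}\le\mathbb P\{|\ell(\zeta)|>u\}^t. \tag{2}$$

Regularity implies that all moments are finite. It is preserved, with the same $K$, by affine maps.

**Proposition 1.** *Let $\xi$ and $\eta$ be independent, with $\eta$ log-concave. Suppose that, for every $v$,*
$$|v^\top(\xi-\mathbb E\xi)|\le\omega\,(v^\top\operatorname{cov}(\xi)v)^{1/2}\quad\text{a.s.} \tag{3}$$
*Then $(\xi,\eta)$ is $2(1+\omega)$-regular.*

See the Appendix for the proof. Every bounded $\xi$ satisfies (3) for some $\omega$. Every log-concave law is $2$-regular, including Gaussian laws and their truncations to convex sets. If $(A_k,w_k)$ is affine in $(\xi,\eta)$, then $K$ does not depend on the system matrices, and in particular not on a feedback gain.

### B. Noise and moment stability

**Assumption 1.** *The pairs $(A_k,w_k)$, $k\ge0$, are independent and $K$-regular, and $\mathbb Ew_k=0$.*

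The matrix $A_k$ may depend on $w_k$. This covers error dynamics around a set point $z$, where $(A_k-\mathbb EA_k)z$ is part of the additive noise.

**Assumption 2.** *The pairs $(A_k,w_k)$ are identically distributed, and $x_0=0$.*

Under both assumptions, the $r$-th moment radius is
$$\rho_r:=\lim_{k\to\infty}\big\|\,\|A_{k-1}\cdots A_0\|\,\big\|_r^{1/k},\qquad 2\le r\le\infty .$$
When $r=\infty$ we require $A_k$ to be bounded, and $\rho_\infty$ is then the joint spectral radius of its support. For even $r$, $\rho_r^r$ is the spectral radius of $\mathbb E[A_0^{\otimes r}]$.

For $\beta>\rho_r$, define the norm $\nu(h):=\sum_{j\ge0}\beta^{-j}\big\|\,|A_0^\top\cdots A_{j-1}^\top h|\,\big\|_r$. Minkowski's inequality gives
$$\|\nu(A_k^\top h)\|_r\le\beta\,(\nu(h)-|h|). \tag{4}$$

### C. Problem statement

As in [1], a set $\mathcal R$ is a $k$-step PRS with level $1-\delta$ if $\mathbb P\{x_k\in\mathcal R\}\ge1-\delta$. The least margin in direction $h$ is
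$$Q_k(h,\delta):=\min\{t\ge0:\ \mathbb P\{|h^\top x_k|>t\}\le\delta\}.$$
We seek to bound $Q_k$ from both sides by moments of $x_k$. Throughout, $2\le p\le r\le\infty$ with $p$ finite, and
$$m:=1+\frac Lp,\qquad \Gamma_{p,r}(\delta):=m^{n-1}\min\Big\{m,\frac rp\Big\}\,\delta^{-1/r}.$$
In particular, $\Gamma_{p,\infty}(\delta)=m^n$.

We work with the adjoint maps $F_k(h,s):=(A_k^\top h,\ s+w_k^\top h)$ on $\mathbb R^n\times\mathbb R$. By induction,
$$s+h^\top x_k=\big\langle(x_0,1),\ F_0F_1\cdots F_{k-1}(h,s)\big\rangle. \tag{5}$$

## III. Propagation under Common Certificates

A norm that certifies stability may be arbitrarily ill-conditioned relative to the covariance. The next lemma trades its conditioning for a small one-step error. The capped weights come from [15, Section 2.2]. The form given here applies to certificates that hold only in $L^r$.

**Lemma 1 (Renorming).** *Let $\nu$ be a norm on a Euclidean space of dimension $n$, and let $G\ge1$. There is a norm $\hat\nu$ with*
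$$|y|\le\hat\nu(y)\le nG^{n-1}|y|$$
*that has the following property. If a random linear map $X$ satisfies $\|\nu(Xz)\|_r\le\gamma\nu(z)$ for all $z$, then for all $y$,*
$$\Big\|\Big(\hat\nu(Xy)-\frac{2n}G\|X\|\,\hat\nu(y)\Big)_+\Big\|_r\le\gamma\,\hat\nu(y). \tag{6}$$

*Proof.* By John's theorem there are an orthonormal basis $e_1,\dots,e_n$ and, in this basis, a matrix $D=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n>0$ and $|Dy|\le\nu(y)\le\sqrt n|Dy|$. Put
$$\hat\lambda_n=1,\qquad \hat\lambda_l=\hat\lambda_{l+1}\min\{G,\lambda_l/\lambda_{l+1}\},\qquad \alpha_l=\hat\lambda_l/\lambda_l .$$
Let $V_l=\operatorname{span}(e_1,\dots,e_l)$ and $I=\{l<n:\lambda_l>G\lambda_{l+1}\}\cup\{n\}$. Define
$$\hat\nu(y):=\min\Big\{\sum_{l\in I}\alpha_l\nu(y_l):\ y=\sum_{l\in I}y_l,\ y_l\in V_l\Big\}.$$

For $y_l\in V_l$ we have $\alpha_l\nu(y_l)\ge\hat\lambda_l|y_l|\ge|y_l|$. Hence $\hat\nu$ is a norm and $\hat\nu\ge|\cdot|$.

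If $l$ is the least element of $I$ with $l\ge i$, then $\alpha_l=\alpha_i$, so $\hat\nu(e_i)\le\sqrt n\,\hat\lambda_i$. Therefore
$$\hat\nu(v)\le n\hat\lambda_{l+1}|v|\qquad\text{for } v\perp V_l,\quad 0\le l<n. \tag{7}$$
The case $l=0$ is the claimed upper bound on $\hat\nu$.

Fix $y$ and an optimal decomposition, and set $z_l=\alpha_ly_l$. Then $\sum_l\nu(z_l)=\hat\nu(y)$. For $l\in I$ with $l<n$, write $Xy_l=u+v$ with $u\in V_l$ and $v\perp V_l$. We have
$$\hat\nu(Xy_l)\le\alpha_l\nu(u)+\hat\nu(v)\le\nu(Xz_l)+\alpha_l\nu(v)+\hat\nu(v).$$
Since $l\in I$, both $\alpha_l\lambda_{l+1}$ and $\hat\lambda_{l+1}$ are at most $\hat\lambda_l/G$. By (7), the last two terms sum to at most $2n\hat\lambda_l|v|/G$. Moreover, $\hat\lambda_l|v|\le\|X\|\hat\lambda_l|y_l|\le\|X\|\nu(z_l)$. For $l=n$ we have $\hat\nu(Xy_n)\le\nu(Xz_n)$ directly. Summing over $l$,
$$\hat\nu(Xy)\le\sum_{l\in I}\nu(Xz_l)+\frac{2n}G\|X\|\,\hat\nu(y).$$
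The vectors $z_l$ are deterministic, so Minkowski's inequality gives (6). ∎

The next result uses two unrelated certificates. Only the first appears in the conclusion.

**Proposition 2 (Two certificates).** *Let $F_1,\dots,F_k$ be independent $K$-regular matrices of the form $F_j(h,s)=(B_jh,\ \theta s+b_j^\top h)$, with $\theta\in(0,1]$ deterministic. Let $N$ be a seminorm on $\mathbb R^d$ with $N(0,1)>0$, and let $\nu$ be a norm on $\mathbb R^n$. Suppose that, for all $j$, $y$ and $h$,*
$$\|N(F_jy)\|_p\le N(y),\qquad \|\nu(B_jh)\|_r\le\nu(h). \tag{8}$$
*Then, with $a_n:=(6000d^5)^n$, every $y$ and $\delta$ satisfy*
$$\mathbb P\{N(F_k\cdots F_1y)>a_nK^n\Gamma_{p,r}(\delta)N(y)\}\le\delta .$$

*Proof.* Extend $\nu$ by $\nu(h,s):=\nu(h)$. Since $p\le r$, the norm $N+\varepsilon\nu$ satisfies the first inequality in (8). Letting $\varepsilon\downarrow0$ at the end, we may assume that $N$ is a norm. Choose a Euclidean structure with $|y|\le N(y)\le\sqrt d|y|$. Matrix entries refer to an orthonormal basis of this structure.

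*Step 1: one block.* Fix $0\le a<k$, and put $\Phi_j=F_j\cdots F_{a+1}$ and $u=e^2d^2$. Let $\Omega$ be the event that an entry of some $\Phi_j$, $a<j\le k$, exceeds $u$ in modulus. Let $\tau$ be the first such $j$, with $\tau=k$ on $\Omega^c$.

For each column, the $p$-th power of its $N$-norm is a supermartingale that starts at or below $d^{p/2}$. Thus
$$\mathbb P(\Omega)\le d\,(\sqrt d/u)^p\le d^{-2}e^{-2p}. \tag{9}$$

Write $\mathbb P_{j-1}$ for probability conditional on $F_1,\dots,F_{j-1}$. On $\{\tau\ge j\}$, the columns of $\Phi_{j-1}$ have $N$-norm at most $du$. Each entry $\ell$ of $\Phi_j$ is then a linear function of $F_j$ with conditional $L^p$ norm at most $du$.

Put $u'=e^2du$. On $\{\tau\ge j\}$, the probability $\mathbb P_{j-1}\{|\ell|>u'\}$ is at most $e^{-2p}$ by Markov's inequality. It is also at most $\mathbb P_{j-1}(\Omega\cap\{\tau=j\})$, because $u'>u$. Hence (2) gives, for $t\ge1$,
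$$\mathbb P_{j-1}\{|\ell|>Ktu'\}\le e^{-2p(t-1)}\,\mathbb P_{j-1}(\Omega\cap\{\tau=j\}).$$

Set $\Lambda=dKu'=e^4d^4K$ and $R=\max\{\|\Phi_\tau\|,\Lambda\}$. Sum the last inequality over $j$ and the $d^2$ entries, and use (9). This gives $\mathbb P\{R>\Lambda t\}\le e^{-2pt}$ for $t\ge1$. Consequently,
$$R=\Lambda\ \text{ on }\Omega^c,\qquad \mathbb E[e^{pR/\Lambda}1_\Omega]\le e^p\,\mathbb P(\Omega)+\int_1^\infty pe^{-pt}\,dt\le\tfrac12 . \tag{10}$$

*Step 2: restarting.* Let $\tau_0=0$. Running Step 1 from $a=\tau_{i-1}$ defines a stopping time $\tau_i$, a block product $X_i$ and a number $R_i$. If $\tau_{i-1}=k$, put $\tau_i=k$, $X_i=I$ and $R_i=0$. Let $\mathcal G_i$ be the $\sigma$-field at time $\tau_i$, and put $T_i=\sum_{l>i}R_l$.

On $\Omega^c$ the current block is the last one. Backward induction on the starting time, using (10) and $e^p+\frac12\cdot2e^p=2e^p$, therefore gives
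$$\mathbb E[e^{pT_i/\Lambda}\mid\mathcal G_i]\le2e^p\le e^{2p}. \tag{11}$$
By Jensen's inequality, $\bar R_i:=\mathbb E[R_i\mid\mathcal G_{i-1}]\le2\Lambda$. Since $R_i\ge\Lambda$ unless $\tau_{i-1}=k$, it follows that $\bar R_i\le2R_i$.

*Step 3: growth across blocks.* Let $f=(0,1)$, and let $\pi$ be the orthogonal projection onto $H=f^\perp$. Then $\nu$ is a norm on $H$, and $\nu\circ\pi=\nu$. Put $y_i=X_i\cdots X_1y$ and $v_i=\pi y_i$. Each $X_i$ multiplies $f$ by a number in $(0,1]$, so
$$v_i=\pi X_iv_{i-1},\qquad |y_i|\le|y_{i-1}|+R_i|v_{i-1}|. \tag{12}$$

By (8) and optional stopping, $\nu(\pi X_iz)$ has conditional $L^r$ norm at most $\nu(z)$ given $\mathcal G_{i-1}$. Apply Lemma 1 on $H$ with $G=12n\Lambda m$, and put $\epsilon=2n/G=1/(6\Lambda m)$. We obtain
$$\hat\nu(v_i)\le(U_i+\epsilon R_i)\,\hat\nu(v_{i-1}),$$
where $U_i\ge0$ is $\mathcal G_i$-measurable and has conditional $L^r$ norm at most one.

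For $r<\infty$, the process
$$M_i:=\prod_{l\le i}\frac{U_l^r+\epsilon R_l}{1+\epsilon\bar R_l},\qquad M_0=1,$$
is a nonnegative supermartingale. By convexity, $(U+c)^r\le(1+c)^{r-1}(U^r+c)$ for $U,c\ge0$. Together with $\bar R_l\le2R_l$, this gives
$$\hat\nu(v_i)\le e^{2\epsilon T_0}M_i^{1/r}\,\hat\nu(v_0).$$
For $r=\infty$ we have $U_i\le1$, and the same bound holds with $M_i^{1/r}$ read as $1$.

By (11), $\mathbb P\{T_0>3\Lambda m\}\le e^{2p-3pm}\le\delta/4$. Outside this event, $2\epsilon T_0\le1$, and (12) gives
$$|F_k\cdots F_1y|\le(1+e\,nG^{n-1}W)\,|y|,\qquad W:=\sum_iR_iM_{i-1}^{1/r}. \tag{13}$$

*Step 4: bounding $W$.* If $r=\infty$, then $W=T_0\le3\Lambda m$. Let $r<\infty$ and $\mu=4/\delta$. Outside a further event of probability at most $\delta/4$, we have $\max_iM_i\le\mu$. Then $W\le3\Lambda m\mu^{1/r}$.

For a second bound, let $\sigma_l$ be the first $i\ge0$ with $M_i>\mu e^{-lr}$, for $l\ge1$. The maximal inequality and (11) give
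$$\mathbb P\{\sigma_l<\infty,\ T_{\sigma_l}>4\Lambda lr/p\}\le\frac{e^{lr}}\mu\,e^{2p-4lr}\le\frac{e^{-lr}}\mu .$$
These probabilities sum to at most $\delta/4$. Every index $i$ with $\mu e^{-lr}<M_{i-1}\le\mu e^{-(l-1)r}$ satisfies $i>\sigma_l$. Outside all the exceptional events, therefore,
$$W\le\mu^{1/r}\sum_{l\ge1}e^{1-l}\,\frac{4\Lambda lr}p\le11\Lambda\,\frac rp\,\mu^{1/r}.$$

In all cases, $W\le22\Lambda\min\{m,r/p\}\delta^{-1/r}$ with probability at least $1-\delta$. On the same event, (13) gives
$$N(F_k\cdots F_1y)\le6\sqrt d\,(12n\Lambda)^n\,\Gamma_{p,r}(\delta)N(y).$$
Finally, $6\sqrt d\le9^n$ and $12n\Lambda\le656d^5K$. ∎

**Theorem 1 (Time-varying laws).** *Let Assumption 1 hold. Suppose that a matrix $P\succ0$ and a norm $\nu$ satisfy, for all $k$ and $h$,*
$$\mathbb E[A_kPA_k^\top]+\operatorname{cov}(w_k)\preceq P,\qquad\|\nu(A_k^\top h)\|_r\le\nu(h).$$
*Then, for any initial state and all $k$, $h$ and $\delta$, with probability at least $1-\delta$,*
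$$|h^\top x_k|\le a_nK^n\,\Gamma_{2,r}(\delta)\,\sqrt{(1+x_0^\top P^{-1}x_0)\,h^\top Ph}.$$

*Proof.* Since $\mathbb Ew_k=0$, the norm $N(h,s)=(h^\top Ph+s^2)^{1/2}$ satisfies (8) with $p=2$. Apply Proposition 2 to $F_{k-1},\dots,F_0$ and $y=(h,0)$. Then use the Cauchy–Schwarz inequality in (5). ∎

**Remark 1.** Suppose that $S\succ0$ satisfies the worst-case condition $A_kSA_k^\top\preceq S$ a.s., the time-invariant form of the condition in [1]. Then Theorem 1 applies with $r=\infty$ and $\nu(h)=\sqrt{h^\top Sh}$. The bound requires $S$ to exist, but does not depend on it.

## IV. Propagation of Exact Moments

We now replace the invariant certificate by the moments of $x_k$ itself, at the given time and in the given direction.

**Theorem 2 (Quantiles from moments).** *Let Assumptions 1 and 2 hold, and let $2\le p\le r\le\infty$ with $p$ finite. For all $k$, $h$ and $\delta$,*
$$Q_k(h,\delta)\le c_nK^n\,\max\{1,\rho_r\}^k\;\Gamma_{p,r}(\delta)\,\|h^\top x_k\|_p. \tag{14}$$

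*Proof.* Define the seminorms $N_j(h,s):=\|s+h^\top x_j\|_p$, so that $N_0(h,s)=|s|$. Let $F$ be an independent copy of $F_0$. By (5),
$$\|N_j(Fy)\|_p=N_{j+1}(y). \tag{15}$$
Reversing time shows that $x_j$ has the law of $\sum_{i<j}A_0\cdots A_{i-1}w_i$. This sum is a martingale in $j$, so $N_0\le N_1\le\cdots$.

*Case $k<n$.* Let $N'$ be a seminorm on $\mathbb R^d$, let $v$ be $K$-regular, and put $\sigma=\|N'(v)\|_p$. John's theorem on the quotient by the kernel gives at most $d$ linear forms with $\max_i|\ell_i|\le N'\le d\max_i|\ell_i|$. Markov's inequality and (2), with $u=ed\sigma$ and $t=m$, give
$$\mathbb P\{N'(v)>ed^2Km\,\sigma\}\le d\,(ed)^{-pm}\le\delta/d .$$
Apply this conditionally to $F_{k-1},\dots,F_0$ in turn, using (15). With probability at least $1-\delta$, we get $|h^\top x_k|\le(ed^2Km)^kN_k(h,0)$. Since $k\le n-1$, this implies (14).

*Case $k\ge n$.* Fix $\beta>\max\{1,\rho_r\}$ and the norm $\nu$ of (4). For small $\varepsilon>0$, the norm $\nu^+(h,s):=\nu(h)+\varepsilon|s|$ satisfies
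$$\|\nu^+(Fy)\|_p\le\beta\,\nu^+(y).$$
In particular, $N_j\le\beta^j\nu^+/\varepsilon$. Set
$$\kappa=\Big\lfloor\frac{k+1}d\Big\rfloor\ge1,\qquad\gamma=\frac1{2d^{3/2}(3d^2)^d},\qquad\theta=\frac{\gamma^{1/\kappa}}\beta .$$
Since $\theta\beta<1$, we can define a seminorm $N$ by
$$N(y)^p:=(1-\theta^p)\sum_{j\ge0}\theta^{pj}N_j(y)^p .$$
Monotonicity gives $N\ge N_0$. By (15), for every $l\ge0$,
$$\|N(\theta^lF_0\cdots F_{l-1}y)\|_p^p=(1-\theta^p)\sum_{j\ge l}\theta^{pj}N_j(y)^p\le N(y)^p. \tag{16}$$

We claim that $N\le2N_k$. Let $X_1,\dots,X_d$ be independent copies of $X=\theta^\kappa F_0\cdots F_{\kappa-1}$. Then $\|\nu^+(Xy)\|_p\le\gamma\nu^+(y)$. For $\eta>0$, the norm $N^\eta=N+\eta\nu^+$ satisfies $\|N^\eta(Xy)\|_p\le N^\eta(y)$.

Choose a Euclidean structure with $|y|\le N^\eta(y)\le\sqrt d|y|$. Each column of $X$ has length at most $\sqrt d$ in $L^p$, so $\big\|\,\|X\|\,\big\|_p\le d$. Apply Lemma 1 to $\nu^+$ in dimension $d$, with $G=1/\gamma$ and exponent $p$. It gives $\|\hat\nu(Xy)\|_p\le3d^2\gamma\,\hat\nu(y)$. After $d$ iterations,
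$$\|N^\eta(X_d\cdots X_1y)\|_p\le\sqrt d\,(3d^2\gamma)^d\,d\gamma^{1-d}\,N^\eta(y)=\tfrac12N^\eta(y).$$

Let $\eta\downarrow0$ and compare with (16) for $l=\kappa d$. The terms with $j\ge\kappa d$ contribute at most $(N/2)^p$ to $N^p$. Since $\kappa d\le k+1$, the other terms contribute at most $N_k^p$. Hence $N\le N_k+N/2$, which proves the claim.

By (4) and (16), Proposition 2 applies to the matrices $\theta F_j$ with the certificates $N$ and $\nu$. With probability at least $1-\delta$,
$$\theta^k|h^\top x_k|\le N\big(\theta^kF_0\cdots F_{k-1}(h,0)\big)\le2a_nK^n\,\Gamma_{p,r}(\delta)\,N_k(h,0).$$
Since $k<2\kappa d$, we have $\theta^{-k}\le\beta^k\gamma^{-2d}$. Letting $\beta\downarrow\max\{1,\rho_r\}$ proves (14). ∎

**Corollary 1 (Moment comparison).** *Let Assumptions 1 and 2 hold with $\rho_r\le1$. For finite $p,q$ with $2\le p\le q\le r/2$, and all $k$ and $h$,*
$$\|h^\top x_k\|_q\le c_nK^n\,(q/p)^n\,\|h^\top x_k\|_p. \tag{17}$$

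*Proof.* We have $m\le(q/p)(1+L/q)\le4n(q/p)e^{L/(4nq)}$. Hence $\Gamma_{p,r}(\delta)\le(4nq/p)^n\delta^{-3/(4q)}$. Insert (14) into $\|h^\top x_k\|_q^q=\int_0^1Q_k(h,\delta)^q\,d\delta$, and use $\int_0^1\delta^{-3/4}d\delta=4$. ∎

## V. Probabilistic Reachability Bounds

Below, $g$ is a standard Gaussian variable. Using $(z+u)^2\le2z^2+2u^2$ in its tail integral gives
$$\mathbb P\{|g|>z\}\ge e^{-z^2}/\sqrt2,\qquad z\ge0. \tag{18}$$

### A. Ellipsoidal probabilistic reachable sets

Consider the recursion
$$\Sigma_{k+1}=\mathbb E[A_k\Sigma_kA_k^\top]+\Sigma_w,\qquad\Sigma_0=0. \tag{19}$$

**Corollary 2 (Covariance ellipsoids).** *Suppose that $\rho_r\le1$ and that one of the following holds.*

*(a) Assumptions 1 and 2 hold, and $\Sigma_w=\operatorname{cov}(w_0)$.*

*(b) $x_0=0$. The $A_k$ are i.i.d., their entries satisfy (3), and $K=2(1+\omega)$. The $w_k$ are independent of each other and of the $A_j$, and $\mathbb Ee^{v^\top w_k}\le e^{v^\top\Sigma_wv/2}$ for all $v$.*

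*If $\Sigma_k\succ0$, then*
$$\big\{x:\ (x^\top\Sigma_k^{-1}x)^{1/2}\le c_nK^n\,\Gamma_{2,r}(\delta)\big\}$$
*is a $k$-step PRS with level $1-\delta$.*

*Proof.* In case (a), $\Sigma_k=\operatorname{cov}(x_k)$. Apply Theorem 2 with $p=2$ and violation probability $\delta/n$ to each coordinate of $\Sigma_k^{-1/2}x_k$. Then use $\Gamma_{2,r}(\delta/n)\le c_n\Gamma_{2,r}(\delta)$.

In case (b), let $\tilde x_k$ be the state driven by the same matrices and by Gaussian noise of covariance $\Sigma_w$. By Proposition 1, this system falls under (a). Conditionally on the matrices, $h^\top\tilde x_k$ is Gaussian with some variance $V$, and $h^\top x_k$ is sub-Gaussian with proxy $V$. By (18),
$$\mathbb P\{|h^\top x_k|>\sqrt2\,t\}\le\mathbb E\big[2e^{-t^2/V}\big]\le3\,\mathbb P\{|h^\top\tilde x_k|>t\}.$$
Now argue as in (a), with $\delta/(3n)$. ∎

Case (b) is the noise model of [1] for time-invariant laws.

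A particular system may have much lighter tails than Corollary 2 allows, and higher moments detect this. For even $p$, the moments of $x_k$ of degree at most $p$ obey a closed linear recursion of size $\binom{n+p}n$, obtained by expanding (1). Such recursions are standard; see, for example, [17]. From them one computes the margin
$$\bar Q_k(h,\delta):=\delta^{-1/p}\|h^\top x_k\|_p .$$
If $\operatorname{cov}(x_k)\succ0$, one also computes the ellipsoid $\mathcal E_k=\{x:x^\top M_kx\le1\}$, where $M_k$ solves the convex program
$$\max_{M\succ0}\ \log\det M\quad\text{s.t.}\quad\mathbb E\big[(x_k^\top Mx_k)^{p/2}\big]\le\delta. \tag{20}$$
This is Lewis's ellipsoid [18]. By Markov's inequality, $Q_k\le\bar Q_k$ and $\mathcal E_k$ is a PRS with level $1-\delta$, for every $\delta$. The next theorem shows that neither can be improved by more than a constant factor.

**Theorem 3 (Optimality up to a constant).** *There are $L_0$ and $C$, depending only on $n$ and $K$, with the following property. Let Assumptions 1 and 2 hold with $\rho_r\le1$, and let $L_0\le\log(1/\delta)\le r$. Let $p$ be the largest even integer not exceeding $\frac12\log(1/\delta)$. Then, for every $k$:*

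*(i) For every $h$,*
$$Q_k(h,\delta)\le\bar Q_k(h,\delta)\le C\,Q_k(h,2\delta)\le C\,Q_k(h,\delta).$$

*(ii) If $\operatorname{cov}(x_k)\succ0$, then $\mathcal E_k\subseteq\sqrt n\,C\,\mathcal R$ for every closed, convex, origin-symmetric $k$-step PRS $\mathcal R$ with level $1-\delta$. If the law of $x_k$ is symmetric, then $\mathcal R$ need not be symmetric.*

*Proof.* Let $Z=h^\top x_k$, and assume that $Z$ is not almost surely zero. By (17), there is $B=B(n,K)\ge e$ such that $\|Z\|_{2t}\le B\|Z\|_t$ whenever $2\le t\le r/4$. Put $L_0=8\log B$ and $t=L/(4\log B)$. Then $L\ge8$ and $2\le t\le L/4\le p\le r/2$.

The Paley–Zygmund inequality for $|Z|^t$ gives
$$\mathbb P\{|Z|>\tfrac12\|Z\|_t\}\ge(1-2^{-t})^2B^{-2t}\ge\tfrac12\sqrt\delta>2\delta .$$
Hence $\|Z\|_t\le2Q_k(h,2\delta)$. Since $\delta^{-1/p}\le e^4$ and $p/t\le2\log B$, a second use of (17) gives
$$\bar Q_k(h,\delta)\le2e^4c_nK^n(2\log B)^n\,Q_k(h,2\delta).$$
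This proves (i).

The feasible set of (20) is bounded because $\operatorname{cov}(x_k)\succ0$. So a maximizer exists, and the constraint is active there. The Lagrange condition says that $\mathbb E[(x_k^\top M_kx_k)^{p/2-1}x_kx_k^\top]$ is a multiple of $M_k^{-1}$. Taking the trace against $M_k$ shows that the multiple is $\delta/n$. Hölder's inequality now gives
$$\frac\delta n\,h^\top M_k^{-1}h\le\delta^{1-2/p}\,\|h^\top x_k\|_p^2 .$$
Thus the support function of $\mathcal E_k$ is at most $\sqrt n\,\bar Q_k(h,\delta)$, and hence at most $\sqrt n\,C\,Q_k(h,2\delta)$.

Let $s$ be the support function of $\mathcal R$. Under either symmetry hypothesis, $s(h)\ge0$ and $\mathbb P\{|h^\top x_k|>s(h)\}\le2\delta$. Hence $Q_k(h,2\delta)\le s(h)$ for all $h$, which proves (ii). ∎

If $\rho_\infty\le1$, Theorem 3 covers all $\delta\le e^{-L_0}$. For fixed $n$, the size of the moment recursion is polynomial in $\log(1/\delta)$.

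### B. Half-space bounds and comparison

The law of $x_k$ is symmetric when $(A_k,w_k)$ and $(A_k,-w_k)$ have the same law. In that case, for $\delta<1/2$, the least margin for a half-space constraint is $Q_k(h,2\delta)$. Theorem 3(i) therefore also applies to half-space constraints.

We next show that the order of $\Gamma_{2,r}$ is exact. Let $J$ be the $n\times n$ upper Jordan block with eigenvalue one. Let the $\xi_k$ be uniform on $\{0,1\}$ and the $g_k$ standard Gaussian, all independent. Consider
$$A_k=2^{1/r}\xi_kJ,\qquad w_k=g_ke_n,\qquad x_0=0. \tag{21}$$
This system has $\rho_r=1$, and it is $4$-regular by Proposition 1. Expanding (1), we see that $e_1^\top x_k$ has the law of $g\sqrt{V_T}$. Here $T\le k-1$ is independent of $g$, and
$$\mathbb P\{T\ge t\}=2^{-t}\quad(0\le t\le k-1),\qquad V_t:=\sum_{j=0}^t4^{j/r}\binom j{n-1}^2. \tag{22}$$

**Proposition 3 (Sharpness).** *For system (21) with $4\le r\le\infty$, $L\ge8n$ and $k\ge2L$,*
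$$Q_k(e_1,\delta)\ge c_n\,\Gamma_{2,r}(\delta)\,\|e_1^\top x_k\|_2 .$$

*Proof.* Since $r\ge4$, the variance is at most $\sum_{j\ge0}2^{-j/2}\binom j{n-1}^2$, which depends only on $n$. Put
$$z^2=\tfrac14\min\{L,r\},\qquad t=\Big\lfloor\frac{L-z^2}{\log2}\Big\rfloor-1 .$$
Then $3L/4\le t\le k-1$ and $e^{L-z^2}/4\le2^t\le e^{L-z^2}/2$. By (18),
$$\mathbb P\{|e_1^\top x_k|>z\sqrt{V_t}\}\ge2^{-t}e^{-z^2}/\sqrt2>\delta .$$

At least $z^2$ integers $j$ lie in $(t-z^2,t]$. Each satisfies $j\ge L/2$, so $\binom j{n-1}\ge(L/2n)^{n-1}$. Each also satisfies $2^{j/r}\ge(8e)^{-1/4}\delta^{-1/r}\ge\delta^{-1/r}/3$. Hence
$$Q_k(e_1,\delta)\ge z\sqrt{V_t}\ge\tfrac1{12}\min\{L,r\}\,(L/2n)^{n-1}\,\delta^{-1/r}.$$
Since $m\le L$, the claim follows. ∎

Any half-space margin obtained from an upper bound on the MGF by Chernoff's method is at least
$$m_{\rm Ch}(k,\delta):=\inf_{t>0}\frac{\log\mathbb Ee^{t\,h^\top x_k}+L}t .$$
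This includes both margins of [1], for every choice of their parameters.

**Proposition 4 (Limitation of MGF bounds).** *For system (21) with $r=\infty$, $h=e_1$ and $k\ge\max\{L,n\}$,*
$$m_{\rm Ch}(k,\delta)\ge L\sqrt{V_{k-1}/(2k)}\ge c_nLk^{n-1},$$
*whereas $Q_k(e_1,\delta)\le c_n(1+L)^n$ for all $k$.*

*Proof.* By (22), $\log\mathbb Ee^{t\,e_1^\top x_k}\ge\max\{0,\ t^2V_{k-1}/2-k\}$. Let $t_0=\sqrt{2k/V_{k-1}}$. For $t\le t_0$, the ratio defining $m_{\rm Ch}$ is at least $L/t_0$. For $t\ge t_0$, it is at least $tV_{k-1}/2-(k-L)/t$, which increases in $t$ and equals $L/t_0$ at $t_0$. The sum $V_{k-1}$ is of order $k^{2n-1}$. The bound on $Q_k$ follows from Theorem 2, since the variance is bounded in $k$. ∎

For $n\ge2$, the ratio $m_{\rm Ch}/Q_k$ is therefore unbounded. Marginal stability is not essential here. Replacing $J$ by $aJ$ with $a<1$ gives a system with a common quadratic Lyapunov function. For each fixed $k$, the same proof gives a lower bound that tends to the one above as $a\uparrow1$.

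## VI. Numerical Illustration

Take system (21) with $n=2$, $r=\infty$, $h=e_1$ and $\delta=10^{-6}$. Then $V_t=t(t+1)(2t+1)/6$. By (22), the second and sixth moments of $e_1^\top x_k$ increase to $6$ and $5\,540\,490$. The rule of Theorem 3 selects $p=6$. The rounded values below come from these moments, from Proposition 4, and from summing the Gaussian mixture (22).

| Two-sided margin | $k=60$ | $k=1000$ |
|---|---|---|
| Least margin $Q_k$ | 90 | 90 |
| Moment margin $\bar Q_k$ | 133 | 133 |
| Any Chernoff margin | at least 334 | at least 5600 |
| Chebyshev margin | 2449 | 2449 |

In this example the moment margin is within a factor of $1.5$ of the optimum, far below the constant supplied by the proof.

## VII. Conclusion

Consider systems with regular i.i.d. coefficients, zero-mean additive noise and a zero initial state. If the joint spectral radius is at most one, the covariance determines the reachable set up to a factor of order $\log^n(1/\delta)$. Under moment stability of order $r$, the factor is $\Gamma_{2,r}(\delta)$. Both bounds are uniform in the horizon and the stability margin, and their orders are exact for $r\ge4$. For small $\delta\ge e^{-r}$, moments of logarithmic order determine the smallest symmetric convex reachable set up to a constant factor.

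We have not determined the best growth of the constants in $n$. Constant-factor optimality for $\delta<e^{-r}$, and along time-varying nominal trajectories, also remains open.

## Appendix

*Proof of Proposition 1.* We use the inequality of Lovász and Simonovits, in the form given by Guédon [19]. If $Y$ is log-concave, $D$ is convex and symmetric, and $s\ge1$, then
$$\mathbb P\{Y\notin sD\}\le\mathbb P\{Y\notin D\}^{(s+1)/2}.$$

Write $\ell=\ell_1(\xi)+\ell_2(\eta)$ with $\mathbb E\ell_1=0$, and let $u\ge\|\ell\|_2$. By independence, $\|\ell_1\|_2\le u$, so $|\ell_1|\le\omega u$ a.s. The variable $\ell_2$ is log-concave. For $t\ge1$ we have $2(1+\omega)t-\omega\ge(2t-1)(1+\omega)$. Therefore
$$
\begin{aligned}
\mathbb P\{|\ell|>2(1+\omega)tu\}&\le\mathbb P\{|\ell_2|>(2t-1)(1+\omega)u\}\\
&\le\mathbb P\{|\ell_2|>(1+\omega)u\}^t\le\mathbb P\{|\ell|>u\}^t .
\end{aligned}
$$
This is (2) with $K=2(1+\omega)$. ∎
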